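\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}

\title{\LARGE An Asymptotically Sharp Factorial Threshold for Constant-Gain Multiagent Coordination Optimization on Switching Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Multiagent Coordination Optimization (MCO) algorithm moves $q$ agents under a velocity coupling $\eta$, a position coupling $\mu$, and an attraction $\kappa$ toward the best known point. Hui and Zhang asked when it converges if the communication digraph changes with time. This report answers the question asymptotically for constant gains and arbitrary switching among unweighted strongly connected digraphs. The deciding quantity is $\kappa/\mu+2\mu/\eta^{2}$, and its critical value is $(1+o(1))(1/\lfloor q/2\rfloor!+1/\lceil q/2\rceil!)$. Below an explicit bound of this size, with positive gains and a small enough step $h$, MCO converges for every objective and every switching sequence. Above $1+\delta$ times that bound, for fixed $\delta>0$ and large $q$, every step size admits a periodic sequence on which the swarm diverges for every objective and almost every initial state. The largest attraction $h^{2}\kappa$ that survives all switching therefore has order $(q\lfloor q/2\rfloor!)^{-2}$, although $1/(2q^{2})$ is admissible on all fixed strongly connected digraphs. A periodic gain schedule shows that the restriction to constant gains cannot be dropped.
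\end{abstract}

\section{Introduction}
Particle Swarm Optimization \cite{KE} searches for a minimizer with a population of moving points that are drawn toward the best positions found so far. Multiagent Coordination Optimization (MCO) adds a consensus protocol, so that each agent also matches its position and velocity to those of its neighbors. Hui and Zhang \cite{HZ} let the neighbors be given by a time-varying unweighted digraph and modeled the algorithm as a switched linear system. Their Theorem 4.1 derives convergence from spectral conditions on the individual transition matrices, together with conditions that make these matrices paracontracting. A variant is studied in \cite{HZ2}.

As Section \ref{model} explains, the hypotheses of that theorem cannot hold simultaneously. One may hope to repair it by using another norm and choosing the gains carefully. This report determines how far such a repair can go for constant gains.

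Two familiar networks are contained in MCO. Without the attraction it is the second-order consensus protocol \cite{RA}, and without the position coupling its relative motion is that of coupled harmonic oscillators \cite{Ren}. On a fixed digraph, second-order consensus is decided by the Laplacian eigenvalues \cite{YCC}. The closest limitation that depends on network size appears to be the scale fragility studied by Tegling, Bamieh, and Sandberg \cite{TBS}: fixed gains lose stability on growing directed rings and related families. On rings, a polynomial retuning of the gains restores stability. Time variation is also known to be harmful. Examples appear in \cite{SS,CJD}, and parametric resonance is analyzed in \cite{BST}. Sufficient conditions for switching digraphs are given in \cite{QMYW}, and a dynamic controller is constructed in \cite{SS}. We know of no earlier matching necessary and sufficient gain bounds when the digraph switches arbitrarily and is strongly connected at every step.

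Theorem \ref{main} gives such bounds for $q$ agents in terms of
\begin{equation}\label{Theta}
\Theta=\frac{\kappa}{\mu}+\frac{2\mu}{\eta^{2}},\qquad
\Gamma_{q}=\sum_{l=1}^{m-1}l!+\begin{cases}m!/2,&q=2m,\\ m!,&q=2m+1.\end{cases}
\end{equation}
If the gains are positive, the step is small, and $\Theta\leq1/\Gamma_{q}$, then MCO converges under all such switching. If $\Theta\geq(1+\delta)/\Gamma_{q}$ and $q\geq q_{0}(\delta)$, then some periodic sequence makes it diverge, whatever the step size. Thus both the shape of the admissible region and its leading constant are determined.

The divergence statement is the main contribution. It uses two copies of the factorial chain that underlies the extremal digraphs of Aksoy, Chung, and Peng \cite{ACP}. Such chains are known to make a random walk slow. Here they are rewired repeatedly so that the attraction toward the best point drives the swarm apart. The convergence statement uses a level-set estimate in the spirit of the evolving sets of Morris and Peres \cite{MP}.

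Section \ref{prelim} collects notation and cited results, and Section \ref{model} states the model. The threshold is proved in Section \ref{analysis}. Section \ref{numbers} evaluates it for practical swarm sizes, and Section \ref{concl} lists what remains open.

\section{Mathematical Preliminaries}\label{prelim}
Throughout, $q\geq4$ and $m=\lfloor q/2\rfloor$. As in \cite{HZ}, digraphs have node set $\{1,\ldots,q\}$, unit weights, and no loops. If $\mathcal{N}^{i}$ is the set of neighbors of node $i$, the Laplacian acts by $(Ly)_{i}=\sum_{j\in\mathcal{N}^{i}}(y_{i}-y_{j})$. Let $\mathcal{L}_{q}$ be the finite set of Laplacians of strongly connected digraphs.

We write $\one$ for the all-ones vector and $\one_{S}$ for the indicator of a set $S$. The quotient $\mathcal{Q}=\mathbb{R}^{q}/\mathrm{span}\{\one\}$ carries the norm $\osc(y)=\max_{i}y_{i}-\min_{i}y_{i}$. Every Laplacian acts on $\mathcal{Q}$. For $t>0$ the matrix $(I+tL)^{-1}$ is row stochastic, so it does not increase $\osc$. We write $A\sim B$ when $A/B\to1$, and we set
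\[
\gamma_{q}=\frac{1}{m!}+\frac{1}{(q-m)!},\qquad\text{so that}\quad \gamma_{q}\sim\frac{1}{\Gamma_{q}}\quad\text{as }q\to\infty.
\]

The spectral radius is denoted by $\rho$. The \textit{joint spectral radius} of a finite set $\mathcal{M}$ of real square matrices is $\hat\rho=\lim_{k\to\infty}\max\|M_{k}\cdots M_{1}\|^{1/k}$, where the maximum is over $M_{1},\ldots,M_{k}\in\mathcal{M}$.

\begin{lemma}[\cite{RS,BW}]\label{jsr}
For every $\beta>\hat\rho$ there is a vector norm in which $\|M\|\leq\beta$ for all $M\in\mathcal{M}$. If $\hat\rho>1$, then some finite product of members of $\mathcal{M}$ has spectral radius greater than one.
\end{lemma}

\begin{lemma}[\cite{AC}]\label{sector}
Every nonzero eigenvalue $\ell$ of a Laplacian of order $q$ satisfies $|\arg\ell|\leq\pi/2-\pi/q$. In particular, $\re\ell\geq2|\ell|/q$.
\end{lemma}

We also use the Schur--Cohn test. Both roots of $\lambda^{2}-b_{1}\lambda+b_{0}$ lie in the open unit disk if and only if $|b_{1}-b_{0}\bar b_{1}|<1-|b_{0}|^{2}$. By continuity, the weak inequality holds when both lie in the closed disk.

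\section{Multiagent Coordination Optimization with Switching Topology}\label{model}

\subsection{The Model}
Let $f:\mathbb{R}^{n}\to\mathbb{R}$ be any function. The iteration in Theorem 4.1 of \cite{HZ}, with constant gains, is
\begin{align}
v_{i}[k+1]&=v_{i}[k]+h\sum_{j\in\mathcal{N}^{i}_{k}}\big(\eta(v_{j}[k]-v_{i}[k])+\mu(x_{j}[k]-x_{i}[k])\big)+h\kappa(p[k]-x_{i}[k]),\label{m1}\\
x_{i}[k+1]&=x_{i}[k]+hv_{i}[k+1],\label{m2}\\
p[k+1]&=p[k]+\theta_{k}(x_{j_{k}}[k]-p[k]).\label{m3}
\end{align}
Here $j_{k}$ is any index minimizing $f(x_{j}[k])$. We have $\theta_{k}=1$ if $f(x_{j_{k}}[k])<f(p[k])$, and $\theta_{k}=h\kappa$ otherwise. The Laplacian at time $k$ is $L_{k}$. We say that MCO \textit{converges} if every $v_{i}[k]$ tends to zero and $p[k]$ and all the $x_{i}[k]$ tend to a common point.

We assume $h,\eta>0$, $\mu,\kappa\geq0$, and $\mu+\kappa>0$, with $\Theta=\infty$ when $\mu=0$. The following abbreviations are used throughout:
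\begin{equation}\label{abbr}
a=h\eta,\qquad r=\frac{h\mu}{\eta},\qquad c=h^{2}\kappa,\qquad \sigma=\sqrt{c+r^{2}},\qquad s=\sigma^{2}+rc.
\end{equation}
In these terms $\Theta=(c+2r^{2})/(ar)$.

\subsection{The Paracontraction Hypothesis}
Hypothesis H3 of \cite[Theorem 4.1]{HZ} requires every transition matrix of (\ref{m1})--(\ref{m3}) to have Euclidean norm at most one, and H1 requires $h>0$. Take the state in which all entries of all $x_{i}$, all $v_{i}$, and $p$ equal one. One step leaves the velocities and $p$ unchanged and multiplies the positions by $1+h$. Hence H1 and H3 are incompatible. Nothing below relies on that theorem.

\section{Convergence Analysis}\label{analysis}
We first separate the relative motion of the agents from the objective. Fix one of the $n$ coordinates, and let $x,v\in\mathbb{R}^{q}$ collect that coordinate of all positions and velocities. As is customary for second-order consensus, we replace the velocity by a combination of velocity and position, $z=hv+rx$.

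\begin{lemma}\label{reduce}
The following statements hold for every $f$.
\begin{itemize}
\item[$i$)] In $\mathcal{Q}^{2}$, the pair $(x,z)$ is multiplied at time $k$ by $M(L_{k})$, where
\begin{equation}\label{M}
M(L)=\begin{bmatrix}(1-r-c)I&I-aL\\ -sI&(1+r)(I-aL)\end{bmatrix}.
\end{equation}
\item[$ii$)] Let $h\leq1$ and $0<h\kappa<1$. If $(x,z)$ decays exponentially in $\mathcal{Q}^{2}$ for each coordinate, then MCO converges exponentially.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
$i$) Equation (\ref{m1}) reads $hv^{+}=(I-aL_{k})z-(r+c)x+cp\one$, where $+$ marks the next iterate. The last term vanishes in $\mathcal{Q}$. Now use $x^{+}=x+hv^{+}$ and $z^{+}=(1+r)hv^{+}+rx$.

$ii$) Put $u=hv_{1}$ and $w=x_{1}-u-p$. Up to exponentially decaying terms,
\[
u^{+}=(1-c)u-cw,\qquad w^{+}=(1-\theta_{k})(u+w).
\]
We have $0<c<1$ and $c\leq\theta_{k}\leq1$. Hence the unperturbed recursion satisfies
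\[
(1-c)(u^{+})^{2}+c(w^{+})^{2}\leq(1-c)\big[((1-c)u-cw)^{2}+c(1-c)(u+w)^{2}\big]=(1-c)\big[(1-c)u^{2}+cw^{2}\big].
\]
It is a uniform contraction in a fixed norm, so $u$ and $w$ decay exponentially. Then $x_{1}$ converges, and the other positions and $p$ have the same limit.
\end{IEEEproof}

From now on $\hat\rho$ is the joint spectral radius of $\{M(L):L\in\mathcal{L}_{q}\}$ on $\mathcal{Q}^{2}$. The next lemma constructs a norm adapted to all strongly connected digraphs at once.

\begin{lemma}\label{norm}
There is a norm $V$ on $\mathcal{Q}$ such that $V((I-aL)y)\leq(1-a/\Gamma_{q})V(y)$ for all $y\in\mathcal{Q}$, $L\in\mathcal{L}_{q}$, and $0<a\leq1/q$.
\end{lemma}

\begin{IEEEproof}
Let $U_{m}=0$. Let $U_{m-1}=1/2$ for even $q$ and $U_{m-1}=1$ for odd $q$, and let $U_{l-1}=(l+1)U_{l}+1$ for $1\leq l\leq m-1$. Multiplying this recursion by $l!$ and summing gives $U_{0}=\Gamma_{q}$. Define $W_{l}=W_{q-l}=\Gamma_{q}-U_{l}$ for $0\leq l\leq m$. For $1\leq l<m$ we have $W_{l}-W_{l-1}=lU_{l}+1\geq W_{l+1}-W_{l}>0$. Thus $W_{0},\ldots,W_{q}$ is symmetric and concave, vanishes at both ends, and has maximum $W_{m}=\Gamma_{q}$.

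Sort the entries of $y$ as $y_{(1)}\geq\cdots\geq y_{(q)}$ and set
\[
V(y)=\sum_{l=1}^{q-1}W_{l}(y_{(l)}-y_{(l+1)})=\max_{\pi}\sum_{l=1}^{q}(W_{l}-W_{l-1})y_{\pi(l)},
\]
where $\pi$ ranges over permutations. The second equality is the rearrangement inequality. These expressions and the symmetry of $W$ show that $V$ is a norm on $\mathcal{Q}$.

In $\mathcal{Q}$ we have $y=\sum_{l}(y_{(l)}-y_{(l+1)})\one_{S_{l}}$, where $S_{l}$ indexes the $l$ largest entries. Also $\one_{S^{c}}=-\one_{S}$. Since $W_{l}\leq\Gamma_{q}$, it suffices to prove
\begin{equation}\label{cut}
V((I-aL)\one_{S})\leq W_{l}-a\qquad\text{whenever }1\leq l=|S|\leq m.
\end{equation}
Let $y=(I-aL)\one_{S}\in[0,1]^{q}$ and $S(\tau)=\{i:y_{i}>\tau\}$, so that $V(y)=\int_{0}^{1}W_{|S(\tau)|}\,d\tau$. Outside $S$ we have $y_{i}\leq al$, so $S(\tau)\subseteq S$ for $\tau\geq al$. Some node of $S$ has a neighbor outside $S$, so the inclusion is strict for $\tau\geq1-a$. Consequently,
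\[
V(y)\leq alW_{m}+(1-al-a)W_{l}+aW_{l-1}=W_{l}+a\big((l+1)U_{l}-U_{l-1}\big).
\]
This proves (\ref{cut}) unless $q$ is even and $l=m$, when it gives $W_{m}-a/2$. In that case, use also that some node outside $S$ has a neighbor in $S$. For $\tau<a$ we then have $|S(\tau)|\geq m+1$, and hence $W_{|S(\tau)|}\leq W_{m}-1/2$. This supplies the remaining $a/2$.
\end{IEEEproof}

\begin{lemma}\label{contract}
If $a\leq1/q$ and $\Theta\leq1/\Gamma_{q}$, then every $M(L)$, $L\in\mathcal{L}_{q}$, contracts the norm $\max\{V(x),V(z)/r\}$ by the factor $1-2r^{2}$.
\end{lemma}

\begin{IEEEproof}
With $\epsilon=a/\Gamma_{q}\leq1/8$, the hypothesis says $r>0$ and $c+2r^{2}\leq\epsilon r$. In particular $r+c<1$. If $V(x)\leq1$ and $V(z)\leq r$, then (\ref{M}) and Lemma \ref{norm} give
\begin{align*}
V(x^{+})&\leq1-r-c+(1-\epsilon)r\leq1-2r^{2},\\
V(z^{+})&\leq s+(1+r)(1-\epsilon)r=r+2r^{2}+(1+r)(c-\epsilon r)\leq r(1-2r^{2}),
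\end{align*}
as required.
\end{IEEEproof}

We turn to divergence. The eigenvalues of $M(L)$ are the roots of
\[
\lambda^{2}-\big(2-c-a(1+r)\ell\big)\lambda+(1-a\ell),
\]
where $\ell$ runs over the eigenvalues of $L$ on $\mathcal{Q}$. For this polynomial the Schur--Cohn inequality reads $|N-E|<N$, with
\begin{equation}\label{NE}
N=2a\re\ell-a^{2}|\ell|^{2},\qquad E=a\big(c\ell+ar|\ell|^{2}+2\mathrm{i}\,r\im\ell\big).
\end{equation}
Two fixed digraphs already force $a$, $r$, and $c$ to be small. The second is the ring obstruction discussed in \cite{TBS}.

\begin{lemma}\label{frozen}
If $\hat\rho\leq1$, then $a\leq2/q$ and
\begin{equation}\label{ring}
(2r+c)^{2}\leq4\tan^{2}(\pi/q)\,(c+2ar).
\end{equation}
In particular, $2r+c\leq4\tan^{2}(\pi/q)$.
\end{lemma}

\begin{IEEEproof}
The complete graph has $\ell=q$. The product of the two roots is $1-aq$, so $a\leq2/q$. The directed ring has $\ell=1-e^{2\pi\mathrm{i}/q}$, for which $|\ell|^{2}=2\re\ell$ and $\re\ell=\tan(\pi/q)|\im\ell|$. Then $N\leq2a\re\ell$, $\re E=a(c+2ar)\re\ell$, and $\im E=a(2r+c)\im\ell$. The inequality $|N-E|\leq N$ implies $(\im E)^{2}\leq2N\re E$, which yields (\ref{ring}). The last assertion follows from $a\leq1$.
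\end{IEEEproof}

Next we show that the velocity coupling must dominate the other two gains. Otherwise, switching sustains a growing traveling wave.

\begin{lemma}\label{wave}
Along any sequence of swarm sizes $q\to\infty$ and gains with $\hat\rho\leq1$, we have $\sigma/a\to0$.
\end{lemma}

\begin{IEEEproof}
Suppose that $a\leq C\sigma$ along a subsequence. By Lemma \ref{frozen}, $\sigma\to0$ and $r^{2}\leq(1+2C)\tan^{2}(\pi/q)\sigma^{2}$. Hence $r=o(\sigma)$ and $c\sim\sigma^{2}$. Define $\omega\in(0,\pi)$ by $c=2-2\cos\omega$, so that $\omega\sim\sigma$. Put
\[
\alpha=q^{-1/2},\qquad\varepsilon=\alpha a/\omega\to0,\qquad\lambda=e^{\varepsilon\omega}>1,\qquad\chi(\phi)=\sin\phi+\varepsilon\cos3\phi .
\]
We prescribe the positions $x_{j}[k]=\lambda^{k}\chi(\phi_{jk})$, where $\phi_{jk}=\omega k+2\pi j/q$, and set $z[k]=(1+r)x[k]-x[k-1]$. This is a trajectory of the matrices $M(L_{k})$ provided that
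\begin{equation}\label{second}
x[k+1]-2\cos\omega\;x[k]+x[k-1]=-aL_{k}z[k].
\end{equation}
We solve (\ref{second}) with $L_{k}$ in the convex hull of $\mathcal{L}_{q}$. All error terms below are uniform in $j$ and $k$.

Fix $k$ and write $z_{j}[k]=\lambda^{k}\omega y_{j}$. Then $y_{j}=Y(\phi_{jk})$, where
\[
Y(\phi)=\big[(1+r)\chi(\phi)-\lambda^{-1}\chi(\phi-\omega)\big]/\omega .
\]
This is a trigonometric polynomial of degree at most three whose coefficients tend to those of $\cos\phi$. Therefore $y_{j}=\cos\phi_{jk}+o(1)$ and $y_{j+1}-y_{j}=O(1/q)=o(\alpha)$, with indices modulo $q$. Moreover, $\max_{j}y_{j}\to1$ and $\min_{j}y_{j}\to-1$.

Taylor expansion gives
\begin{align*}
\lambda\sin(\phi+\omega)-2\cos\omega\sin\phi+\lambda^{-1}\sin(\phi-\omega)&=\varepsilon\omega^{2}(2\cos\phi+o(1)),\\
\lambda\cos3(\phi+\omega)-2\cos\omega\cos3\phi+\lambda^{-1}\cos3(\phi-\omega)&=\omega^{2}(-8\cos3\phi+o(1)).
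\end{align*}
Now $2\cos\phi-8\cos3\phi=\psi(\cos\phi)$ with $\psi(y)=26y-32y^{3}$. Thus (\ref{second}) prescribes values of the form
\[
-(L_{k}y)_{j}=\alpha(\psi(y_{j})+o(1)).
\]
Give each node $j$ the neighbor $j+1$ with weight one. The amount still to be supplied at node $j$ is $F_{j}=\alpha(\psi(y_{j})+o(1))$.

Since $\psi(y)<-2$ for $y\geq0.95$, for large $q$ the inequality $F_{j}>0$ implies $y_{j}<0.95$. Choose $i$ with $y_{i}\geq0.99$. Then $i\notin\{j,j+1\}$, and we add $i$ as a neighbor of $j$ with weight $F_{j}/(y_{i}-y_{j})=O(\alpha)$, which lies in $[0,1]$. If $F_{j}<0$, we argue symmetrically with a node satisfying $y_{i}\leq-0.99$. Now (\ref{second}) holds exactly.

Keep the ring, and keep each added edge with probability equal to its weight. This exhibits $L_{k}$ as an average of members of $\mathcal{L}_{q}$. Since $M(L)$ is affine in $L$, Lemma \ref{jsr} with $1<\beta<\lambda$ bounds the trajectory by a multiple of $\beta^{k}$. But $\osc(x[k])\geq\lambda^{k}$ for large $q$, a contradiction.
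\end{IEEEproof}

To treat strong velocity coupling, we hold each digraph for a geometrically distributed time. The averaged transition matrix can be computed exactly.

\begin{lemma}\label{resolvent}
Assume $\hat\rho\leq1$. For $\nu>0$ and $L\in\mathcal{L}_{q}$, let $R_{\nu}(L)=\nu((1+\nu)I-M(L))^{-1}$ on $\mathcal{Q}^{2}$.
\begin{itemize}
\item[$i$)] Every finite product of such maps and of averages of node permutations has spectral radius at most one.
\item[$ii$)] Let $\varrho=\nu+r+\nu r$, $d=\nu^{2}+c(1+\nu)$, and $t=a\varrho/d$. Then $(x',z')=R_{\nu}(L)(x,z)$ is given by
\begin{equation}\label{res}
z'=\frac{\nu}{d}(I+tL)^{-1}\big[(\nu+r+c)z-sx\big],\qquad
x'=\frac{\nu(1+r)x+(1+\nu)z'-\nu z}{\varrho}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{IEEEproof}
$i$) Take the norm of Lemma \ref{jsr} with $\beta>1$. Since $\mathcal{L}_{q}$ is closed under relabeling, maximizing this norm over node permutations gives a permutation-invariant norm with the same bound $\beta$. The Neumann series gives $\|R_{\nu}(L)\|\leq\nu/(1+\nu-\beta)$ for $\beta<1+\nu$. Bound the spectral radius of the product by its norm and let $\beta\downarrow1$.

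$ii$) The second row of $((1+\nu)I-M(L))(x',z')=\nu(x,z)$ is
\[
(\nu-r)z'+(1+r)aLz'+sx'=\nu z.
\]
Subtracting it from $1+r$ times the first row gives the formula for $x'$. Substitute that formula into the second row, and use $\varrho(\nu-r)+s(1+\nu)=(1+r)d$ and $\varrho+s=(1+r)(\nu+r+c)$.
\end{IEEEproof}

We now define the digraphs that attain the threshold. Arrange a set $S$ of $m$ nodes in one list and its complement in a second list. In the \textit{two-list digraph}, the neighbors of a node are all earlier nodes of its own list, together with its successor. The successor of the last node of either list is the first node of the other list. The successors form a Hamiltonian cycle, so the digraph is strongly connected. The next lemma shows that each list follows its first few nodes, and that the two lists approach each other at rate about $\gamma_{q}$.

\begin{lemma}\label{lists}
Let $L$ be the Laplacian of a two-list digraph, and let $1\leq g<m$. Suppose that $y\in\{0,1\}^{q}$ changes value at most once along each list. Suppose also that it equals $y'$ on the first $g$ nodes of $S$ and $y''$ on the first $g$ nodes of $S^{c}$. Then, for all $t>0$ and with an absolute implied constant,
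\[
\osc\Big((I+tL)^{-1}y-\frac{y'-y''}{1+t\gamma_{q}}\one_{S}\Big)=O\Big(\frac1g+\frac1t\Big).
\]
\end{lemma}

\begin{IEEEproof}
Let $w=(I+tL)^{-1}y\in[0,1]^{q}$ and $e=1/g+1/t$. Number one list $1,\ldots,m'$, let $m'+1$ denote the first node of the other list, and put $\Delta_{l}=w_{l+1}-w_{l}$. Then
\begin{equation}\label{diff}
(Lw)_{l}=-\Delta_{l}+\sum_{j<l}j\Delta_{j}\quad(l\leq m'),\qquad
(Lw)_{l+1}-(Lw)_{l}=(l+1)\Delta_{l}-\Delta_{l+1}\quad(l<m').
\end{equation}
Taking differences in $w+tLw=y$ gives
\[
(l+1+1/t)\Delta_{l}=\Delta_{l+1}+(y_{l+1}-y_{l})/t\qquad(l<m').
\]
Since $|\Delta_{m'}|\leq1$, the sum $B=\sum_{l<m'}|\Delta_{l}|$ satisfies $B\leq B/2+1/m'+1/(2t)$. Thus $w$ varies by $O(e)$ along each list.

Define a probability vector on the list by $\pi_{l}=l/(l+1)!$ for $l<m'$ and $\pi_{m'}=1/m'!$. Its tails are $\sum_{j>l}\pi_{j}=1/(l+1)!$ for $l<m'$. Hence (\ref{diff}) gives $\sum_{l}\pi_{l}(Lw)_{l}=-\Delta_{m'}/m'!$. Let $w'$ and $w''$ be the values of $w$ at the first nodes of $S$ and $S^{c}$. Averaging $w+tLw=y$ over each list with these weights yields
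\[
w'+\frac{t}{m!}\big(w'-w''+O(e)\big)=y'+O(e),\qquad
w''-\frac{t}{(q-m)!}\big(w'-w''+O(e)\big)=y''+O(e).
\]
Subtracting and dividing by $1+t\gamma_{q}$ gives $w'-w''=(y'-y'')/(1+t\gamma_{q})+O(e)$, which proves the lemma.
\end{IEEEproof}

The mechanism behind the next lemma is as follows. Suppose the swarm consists of two halves that are moving apart. At the head of each list we place a few agents whose positions lie in the opposite half. Relative to the swarm, the attraction accelerates these agents toward the center. The rest of their list copies this acceleration, and for those agents it points outward.

\begin{lemma}\label{swap}
For every $\delta\in(0,1]$ there is $q_{1}$ such that $q\geq q_{1}$ and $\Theta\geq(1+\delta)^{2}\gamma_{q}$ imply $\hat\rho>1$.
\end{lemma}

\begin{IEEEproof}
Otherwise there is a sequence of sizes $q\to\infty$ and gains with $\hat\rho\leq1$ and $\sigma^{2}+r^{2}\geq(1+\delta)^{2}a\gamma r$, where $\gamma=\gamma_{q}$. Limits are taken along this sequence, vector errors are measured in $\osc$, and implied constants may depend on $\delta$. By Lemmas \ref{frozen} and \ref{wave}, $a\to0$ and $\sigma/a\to0$. Define
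\[
\zeta=\min\Big\{2\sigma,\frac{\sigma^{2}+r^{2}}{(1+\delta)a\gamma}\Big\},\qquad\Lambda=\frac{a\zeta}{\sigma^{2}}.
\]
Since $r\leq\sigma$, we have
\begin{equation}\label{zeta}
(1+\delta)r\leq\zeta\leq2\sigma,\qquad(1+\delta)a\gamma\zeta\leq\sigma^{2}+r\zeta,\qquad a\gamma\zeta\leq2\sigma^{2}.
\end{equation}
Moreover, $\Lambda\geq\min\{2a/\sigma,1/(2\gamma)\}\to\infty$ and $\gamma\Lambda\leq2$. Finally, $s\sim\sigma^{2}$ and $c/\zeta\leq a/\Lambda\to0$.

Let $A=\{1,\ldots,m\}$, $B=A^{c}$, and $g=\lfloor\sqrt q\rfloor$. Choose subsets $A_{0}\subset A$ and $B_{0}\subset B$ of size $g$, and put $A_{1}=A\setminus A_{0}$, $B_{1}=B\setminus B_{0}$, and $S=A_{1}\cup B_{0}$. We use two two-list digraphs, whose lists consist of these blocks in the following order:
\[
L^{(1)}:\ (A_{1},B_{0})\text{ and }(B_{1},A_{0}),\qquad\qquad L^{(2)}:\ (B_{0},A_{1})\text{ and }(A_{0},B_{1}).
\]
When $t\to\infty$, Lemma \ref{lists} gives
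\begin{equation}\label{three}
\begin{gathered}
(I+tL^{(1)})^{-1}\one_{A}=\frac{\one_{S}}{1+t\gamma}+o(1),\\
(I+tL^{(2)})^{-1}\one_{S}=\frac{\one_{S}}{1+t\gamma}+o(1),\qquad
(I+tL^{(2)})^{-1}\one_{A}=-\frac{\one_{S}}{1+t\gamma}+o(1).
\end{gathered}
\end{equation}
We apply three maps to the state $(x,z)=(X\one_{A},\zeta Z\one_{A})$, where $|X|,|Z|\leq1$.

\textit{Step 1.} Apply $R_{\nu}(L^{(1)})$ with $\nu=a/\sqrt\Lambda=\sqrt\Lambda\,\sigma^{2}/\zeta$. Then $\nu\to0$ and $\nu/\sigma\to\infty$. In Lemma \ref{resolvent} we therefore have $\varrho\sim\nu$, $d\sim\nu^{2}$, and $t\sim\sqrt\Lambda$, so that $t\to\infty$ and $t\gamma\to0$. Also $\nu(\nu+r+c)/d\to1$, $\nu s/d\sim\zeta/\sqrt\Lambda$, and $\zeta/\varrho\to0$. By (\ref{res}) and (\ref{three}), the new state is
\[
x^{(1)}=X\one_{A}+o(1),\qquad z^{(1)}=\zeta(Z\one_{S}+o(1)).
\]

\textit{Step 2.} Apply $R_{\nu}(L^{(2)})$ with $\nu=K\zeta$, where $K=8/\delta$. For the rest of the proof $\nu$ has this value. Now $\nu\to0$, $\varrho\sim\nu+r$, and $d\sim\nu^{2}+c$. By (\ref{zeta}), $\sigma^{2}\leq\nu^{2}+c\leq(4K^{2}+1)\sigma^{2}$. Hence $t$ has the order of $\Lambda$ and tends to infinity. Furthermore,
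\[
d(1+t\gamma)\sim D:=\nu^{2}+c+a\gamma(\nu+r),\qquad\sigma^{2}\leq D\leq(4K^{2}+2K+3)\sigma^{2}\leq5K^{2}\sigma^{2}.
\]
The coefficients $\nu(\nu+r+c)/d$ and $\nu s/(d\zeta)$ are bounded, so the errors from Step 1 remain negligible. By (\ref{res}) and (\ref{three}),
\[
z^{(2)}=\zeta(Z'\one_{S}+o(1)),\qquad x^{(2)}=\frac{\nu X\one_{A}+\zeta Z'\one_{S}}{\nu+r}+o(1),\qquad
Z'=\frac{K\big[(\nu+r)\zeta Z+\sigma^{2}X\big]}{D}.
\]
The positive sign of $\sigma^{2}X$ comes from the last relation in (\ref{three}).

\textit{Step 3.} Average over all node permutations that preserve $A$. In $\mathcal{Q}$, this sends every vector to a multiple of $\one_{A}$, fixes $\one_{A}$, and does not increase $\osc$. It sends $\one_{S}$ to $(1-g/m-g/(q-m))\one_{A}=(1+o(1))\one_{A}$.

The product of the three maps thus leaves the plane of states $(X\one_{A},\zeta Z\one_{A})$ exactly invariant. Its matrix on that plane is $G+o(1)$, where
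\[
G(X,Z)=(X',Z'),\qquad X'=\frac{\nu X+\zeta Z'}{\nu+r}.
\]
The entries of $G$ are nonnegative and bounded. At $X=Z=1$, (\ref{zeta}) gives
\[
D(Z'-1)=K(\sigma^{2}+r\zeta-a\gamma\zeta)-c-a\gamma r\geq\tfrac12K\delta\sigma^{2}-3\sigma^{2}=\sigma^{2},
\]
and then
\[
X'-1\geq\frac{\zeta-r}{(K+1)\zeta}\geq\frac{\delta}{2(K+1)}\geq\frac{1}{5K^{2}}.
\]
Both row sums of $G$ are at least $1+1/(5K^{2})$, and hence so is $\rho(G)$. The spectral radius is uniformly continuous on bounded sets of $2\times2$ matrices. The product therefore has spectral radius greater than one for large $q$, contrary to $i$) of Lemma \ref{resolvent}.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{main}
Consider (\ref{m1})--(\ref{m3}) with $q\geq4$ agents and constant gains $h,\eta>0$ and $\mu,\kappa\geq0$, where $\mu+\kappa>0$. Let $\Theta$ and $\Gamma_{q}$ be given by (\ref{Theta}).
\begin{itemize}
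\item[C1)] Suppose that $\Theta\leq1/\Gamma_{q}$, $h\leq1$, $qh\eta\leq1$, and $0<h\kappa<1$. Then MCO converges exponentially for every objective, every initial state, and every sequence $L_{k}\in\mathcal{L}_{q}$.
\item[C2)] For every $\delta>0$ there is $q_{0}(\delta)$ with the following property. If $q\geq q_{0}(\delta)$ and $\Theta\geq(1+\delta)/\Gamma_{q}$, then there is a periodic sequence $L_{k}\in\mathcal{L}_{q}$, depending only on $q,h,\eta,\mu,\kappa$, along which
\[
\max_{i,j}\big(\|x_{i}[k]-x_{j}[k]\|+\|v_{i}[k]-v_{j}[k]\|\big)
\]
grows exponentially. This holds for every objective and all initial states outside a proper linear subspace.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
C1) Combine Lemmas \ref{reduce} and \ref{contract}.

C2) Since $\gamma_{q}\Gamma_{q}\to1$, Lemma \ref{swap}, applied with a smaller $\delta$, gives $\hat\rho>1$ for large $q$. By Lemma \ref{jsr}, some product of the matrices $M(L)$ has an eigenvalue of modulus greater than one. Repeat the corresponding digraphs periodically. Unless an associated left eigenvector annihilates the initial pair $(x,z)$, this pair grows exponentially in $\mathcal{Q}^{2}$ at multiples of the period. One step increases its norm by at most a bounded factor, so it grows at the intermediate times as well. By $i$) of Lemma \ref{reduce}, none of this depends on $f$.
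\end{IEEEproof}

The objective enters the motion only through the attraction. Theorem \ref{main} therefore limits how quickly the swarm can respond to it, even on the complete graph.

\begin{corollary}\label{price}
Let $q$ be sufficiently large. Suppose that constant gains with $\kappa>0$ make MCO converge, for at least one objective, from every initial state and under every sequence in $\mathcal{L}_{q}$. Then the following statements hold.
\begin{itemize}
\item[$i$)] $h^{2}\kappa\leq(q\Gamma_{q})^{-2}$, and this bound is attained within a factor of eight.
\item[$ii$)] Let two runs with these gains have the same initial state and the same digraphs, but arbitrary objectives. If $\|p[l]-\tilde p[l]\|\leq R$ for $l<k$, then $\|x_{i}[k]-\tilde x_{i}[k]\|\leq Rk^{2}/(q\Gamma_{q})^{2}$ for every $i$.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
$i$) By C2 and its proof, $\Theta<\sqrt2/\Gamma_{q}$ and $\hat\rho\leq1$. Lemma \ref{frozen} gives $a\leq2/q$. Since $\Theta^{2}\geq8\kappa/\eta^{2}$, we obtain $c\leq a^{2}\Theta^{2}/8\leq(q\Gamma_{q})^{-2}$. Conversely, C1 applies to
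\begin{equation}\label{best}
h=1,\qquad\eta=\frac1q,\qquad\mu=\frac{1}{4q^{2}\Gamma_{q}},\qquad\kappa=\frac{1}{8q^{2}\Gamma_{q}^{2}}.
\end{equation}

$ii$) By Lemma \ref{reduce}, $e[k]=x_{i}[k]-\tilde x_{i}[k]$ does not depend on $i$. It satisfies
\[
e[k+1]-(2-c)e[k]+e[k-1]=c(p[k]-\tilde p[k]),\qquad e[-1]=e[0]=0.
\]
With $c=2-2\cos\omega$, the impulse response of the left side is $\sin(l\omega)/\sin\omega$, whose modulus is at most $l$. Hence $\|e[k]\|\leq cRk(k+1)/2\leq cRk^{2}$.
\end{IEEEproof}

\begin{remark}
In \cite[Theorem 4.1]{HZ} all four parameters are selected from one set $\Omega$. If $\Omega$ contains a positive number, then the selection $h=\eta=\mu=\kappa$ is available and has $\Theta>1$. For large $q$, no such $\Omega$ gives convergence for all selections and all sequences in $\mathcal{L}_{q}$. \hfill$\blacklozenge$
\end{remark}

\begin{remark}
For $\kappa=0$ and $qh\eta\leq1$, Lemma \ref{contract} and C2 show that the critical value of $\eta^{2}/\mu$ for the second-order consensus protocol (\ref{m1})--(\ref{m2}), under arbitrary switching in $\mathcal{L}_{q}$, is $(2+o(1))\Gamma_{q}$. For $\mu=0$ and large $q$, C2 shows that no constant velocity gain synchronizes the corresponding sampled harmonic oscillators under all such switching. \hfill$\blacklozenge$
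\end{remark}

The last result of this section shows that the factorial restriction needs both switching digraphs and constant gains.

\begin{proposition}\label{escape}
Let $h=1$. In each of the following cases MCO converges for every objective and every initial state.
\begin{itemize}
\item[$i$)] The Laplacian is any fixed member of $\mathcal{L}_{q}$, and $\eta=1/(2q)$, $\mu=1/(4q^{3})$, $\kappa=1/(2q^{2})$.
\item[$ii$)] The sequence $L_{k}\in\mathcal{L}_{q}$ is arbitrary, $\mu=0$, and the other gains vary with time: $(\eta_{k},\kappa_{k})=(1/q,0)$ when $5$ divides $k$, and $(\eta_{k},\kappa_{k})=(0,1)$ otherwise.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
$i$) Here $a=1/(2q)$ and $r=c=1/(2q^{2})$. Each eigenvalue $\ell$ on $\mathcal{Q}$ is nonzero, and Gershgorin's theorem gives $|\ell|^{2}\leq2(q-1)\re\ell$. In (\ref{NE}) we thus have $N>a\re\ell$, $\re E\geq ac\re\ell$, and $|E|\leq4ac|\ell|$. By Lemma \ref{sector},
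\[
2N\re E>8a^{2}c|\ell|^{2}/q^{2}=16a^{2}c^{2}|\ell|^{2}\geq|E|^{2}.
\]
Hence $|N-E|<N$, so $\rho(M(L))<1$ and Lemma \ref{reduce} applies.

$ii$) Let $P_{k}=I-L_{k}/q$. On $\mathcal{Q}^{2}$ the two kinds of steps are $(x,v)\mapsto(x+P_{k}v,P_{k}v)$ and $(x,v)\mapsto(v,v-x)$. The cube of the second map is $-I$, so one period acts as $(x,v)\mapsto(-P_{k}v,x)$. By Lemma \ref{norm}, two periods contract $\max\{V(x),V(v)\}$ by the factor $1-1/(q\Gamma_{q})$.

If steps $k$ and $k+1$ are both of the second kind, then
\[
v_{i}[k+2]=x_{j_{k}}[k]-x_{i}[k],\qquad p[k+2]-x_{i}[k+2]=x_{j_{k+1}}[k+1]-x_{i}[k+1]-v_{i}[k+2].
\]
So all $v_{i}$ and $p-x_{i}$ decay exponentially along multiples of five. These quantities evolve by uniformly bounded linear maps, so they decay exponentially at all times. Convergence follows.
\end{IEEEproof}

\section{Numerical Evaluation}\label{numbers}

\subsection{Size of the Threshold}
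Table \ref{tab} compares the attraction in (\ref{best}), which is safe under all switching in $\mathcal{L}_{q}$, with the attraction in $i$) of Proposition \ref{escape}. The entries are evaluations of these formulas, with the last two columns rounded.

\begin{table}[ht]
\caption{Attraction gains with guaranteed convergence for $h=1$}\label{tab}
\centering
\begin{tabular}{|c|r|c|c|}
\hline
$q$ & $\Gamma_{q}$ & Arbitrary switching & Fixed digraph\\
\hline
10 & $93$ & $1.4\times10^{-7}$ & $5.0\times10^{-3}$\\
20 & $2{,}223{,}513$ & $6.3\times10^{-17}$ & $1.3\times10^{-3}$\\
30 & $747{,}765{,}452{,}313$ & $2.5\times10^{-28}$ & $5.6\times10^{-4}$\\
\hline
\end{tabular}
\end{table}

\subsection{A Divergent Swarm of Thirty Agents}
Conclusion C2 is asymptotic. The following example, which can be checked by hand, shows that extremely small gains can already fail at a practical swarm size.

\begin{proposition}
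Let $q=30$, $h=1$, $\eta=1/30$, $\mu=1/(10T)$, and $0\leq\kappa\leq\mu^{2}$, where $T$ is an integer with $3\leq T\leq3\times10^{11}$. Use the complete graph for one step and a two-list digraph for $T-1$ steps, periodically. Then MCO diverges for every objective and almost every initial state.
\end{proposition}

\begin{IEEEproof}
On the first list put $w_{1}=1$, $\Delta_{1}=-\ell$, and $\Delta_{l+1}=(l+1-\ell)\Delta_{l}$, and use the opposite values on the second list. By (\ref{diff}), $Lw=\ell w$ provided that $\sum_{l=1}^{15}\Delta_{l}=-2$, that is,
\[
\ell\sum_{l=1}^{15}\prod_{j=2}^{l}(j-\ell)=2.
\]
Since $15!>1.3\times10^{12}$, this equation has a root $\ell\in(0,2\times10^{-12})$. In $\mathcal{Q}$, the same $w$ is an eigenvector of the complete graph with eigenvalue $30$.

Here $r=3/T\in[10^{-11},1]$. Hence $a\ell\leq0.007r$, $c\leq r^{2}/900$, and $c+ar\ell\leq0.01r^{2}$. Write the positions as $\xi w$ and the velocities as $uw$, with $\xi[0]=1$. The first step gives $u[1]=-r-c$, whatever $u[0]$ is. For $1\leq k<T$,
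\[
u[k+1]-u[k]=-a\ell u[k]-(c+ar\ell)\xi[k].
\]
Suppose that $|u[j]+r|\leq0.15r$ for $1\leq j\leq k$. Then $|\xi[j]|\leq2.45$ for these $j$, and each increment has modulus at most $0.036r^{2}$. It follows that $|u[k+1]+r|\leq c+0.036r^{2}T<0.15r$. By induction, $\xi[T]\leq1-0.85rT=-1.55$. The period map thus has an eigenvalue at most $-1.55$, and we conclude as in C2.
\end{IEEEproof}

For instance, take $q=30$, $h=1$, $\eta=1/30$, and $\kappa=10^{-28}$. Then $\mu=10^{-12}$ admits divergence, while $\mu=10^{-16}$ satisfies C1.

\section{Conclusion}\label{concl}
For constant gains and arbitrary switching among unweighted strongly connected digraphs, the critical value of $\kappa/\mu+2\mu/\eta^{2}$ for convergence of MCO is asymptotic to $1/\lfloor q/2\rfloor!+1/\lceil q/2\rceil!$. A convergence theorem of the kind sought in \cite{HZ} therefore exists, but for large swarms it requires an attraction so weak that the objective takes factorially many steps to influence the agents appreciably. The convergence proved here is to a common point, which need not be a minimizer. We have not computed $q_{0}(\delta)$, and we have not treated almost sure convergence with random gains or gains that differ between agents.

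\end{document}
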